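# What Weak Supervision Can Add to Contrastive Learning: One Cluster Hierarchy for All Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to use unreliable labels is to group the data without labels and pool the labels within each group. Analyses of this strategy usually assume that suitable groups exist. We prove that they exist on every augmentation graph. Let $\sigma_{k+1}$ be the $(k+1)$-th smallest eigenvalue of the normalized Laplacian. We obtain one nested sequence of partitions, the $k$-th having at most $2k$ cells, such that the within-cell variance of *every* function is at most $O(\log(2k)/\sigma_{k+1})$ times its alignment loss. Thus $2k$ cluster indicators recover the guarantee of the best $k$ real-valued features up to a logarithm. No eigenvalue ratio or planted structure is assumed, and the size of the graph plays no role. The logarithm is necessary even with polynomially many cells. The number $2k$ can be lowered to $\lceil(1+\varepsilon)k\rceil$, whereas exactly $k$ cells can cost a factor $\Omega(k)$. Consequently, every well-aligned encoder, whatever labels it was trained on, is close to a function of the same label-free clusters. Voting within these clusters has a downstream error guarantee under unknown instance-dependent noise, partial labels and active querying.

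## 1 Introduction

Contrastive learning trains an encoder to agree on different augmentations of an example. Its theory is often phrased through the augmentation graph, whose leading eigenfunctions are learned by the spectral contrastive loss (HaoChen et al., 2021). Cui et al. (2023) used this framework to ask whether weak supervision helps. Under symmetric label noise, their error bound for joint supervised and unsupervised training is smallest when one of the two losses is switched off. They took this as evidence that noisy labels must be denoised, and left label-dependent noise and active learning for future work.

Denoising in practice compares the label of an example with the labels of similar examples (Ortego et al., 2021; Li et al., 2022). This requires groups on which the true label is nearly constant. Spectral theory supplies a linear subspace that nearly contains the labels, which is a weaker structure. Averaging within a group preserves the sign of a weak signal, while projecting onto a subspace can reverse it (Section 6.3). We therefore ask: *does every augmentation graph have about $k$ clusters, chosen without labels, that serve all downstream tasks as well as its $k$ leading eigenfunctions?*

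The answer is yes, up to a factor whose worst-case order is exactly $\log k$. For every graph and every $k$ there is a partition $\mathcal P_k$ with at most $2k$ cells such that
$$
\mathbb E\,\mathrm{Var}\big(f(x)\mid \text{cell of }x\big)\;\le\; \frac{C\log(2k)}{\sigma_{k+1}}\;\mathbb E\,|f(x)-f(x^+)|^2\qquad\text{for all } f, \tag{1}
$$
where $(x,x^+)$ is a positive pair. The partition is fixed before $f$ is chosen. So $f$ may be a labeling, a regression target, or an encoder trained on arbitrary labels.

Our contributions are the following.

- We prove (1) for all weighted graphs, with partitions that are nested in $k$. We show that neither the logarithm nor the slack in the number of cells can be removed.
- We limit what supervision can add to a well-aligned representation. Up to the error in (1), it can only choose one prototype for each of $2k$ fixed cells.
- We bound the error of voting within cells for any weak label that favors the true class on average. The noise may depend on the instance and need not be estimated.

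## 2 Related Works

**Contrastive Learning under Weak Supervision.** Cui et al. (2023) and Zhou et al. (2025) add a label graph to the augmentation graph and bound the error of a linear probe. Xue et al. (2022) prove robustness to label noise under an assumed subclass structure. Fichtenberger et al. (2025) combine noisy labels with a graph consisting of planted expanders. Cluster-based semi-supervised and active learning (Rigollet, 2007; Dasgupta & Hsu, 2008; Gavish et al., 2010) has guarantees once a partition or tree fits the labels. We show that the spectrum alone provides such a tree.

**Eigenvalues and Partitions.** Higher-order Cheeger inequalities turn *small* eigenvalues into disjoint sparse sets (Lee et al., 2014). Their sharp form is due to Li (2026). Inequality (1) goes in the other direction: a *large* eigenvalue is certified by a partition. In this direction, Oveis Gharan & Trevisan (2014) partition any graph into at most $k$ induced subgraphs of conductance $\Omega(\sigma_{k+1}/k^2)$; see Sun et al. (2026) for recent work on such decompositions. We do not require each cell to induce an expander, and we lose only $\log k$. Peng et al. (2015) show that the leading eigenfunctions are nearly constant on $k$ clusters, under a gap assumption that we do not make.

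**Piecewise Constant Approximation.** The closest result we know is Lemma 3.1 of Kwok et al. (2013). It approximates one scalar function by $O(k)$ steps, with the error in (1) and no logarithm, but the steps depend on the function. We determine the price of exchanging these quantifiers. Random spanning forests (Avena & Gaudillière, 2018) give partitions that are good for each fixed function in expectation. Their expected number of cells is a resolvent trace, which can grow with the size of the graph.

To our knowledge, no earlier result gives (1) for general graphs with $O(k)$ cells and a loss polylogarithmic in $k$.

## 3 Preliminaries

**Notations.** A natural example $\bar x$ has label $y(\bar x)\in[r]$. Its augmentations are drawn from $\mathcal A(\cdot\mid\bar x)$ and lie in a finite set $\mathcal X$ of size $n$. The Euclidean norm is $|\cdot|$, and $C,C_0,C_1$ denote absolute constants.

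### 3.1 Spectral Contrastive Learning

The augmentation graph has weights $w_{xx'}=\mathbb E_{\bar x}[\mathcal A(x\mid\bar x)\mathcal A(x'\mid\bar x)]$ and degrees $w_x=\sum_{x'}w_{xx'}>0$. Write $w(S)=\sum_{x\in S}w_x$. For a scalar function $u$ and a scalar or vector-valued function $f$, set
$$
\langle u,f\rangle=\sum_xw_xu(x)f(x),\qquad \|f\|^2=\sum_xw_x|f(x)|^2,\qquad D(f)=\tfrac12\sum_{x,x'}w_{xx'}|f(x)-f(x')|^2 .
$$
We call $D(f)$ the alignment loss. The Laplacian $L$ is the self-adjoint operator with $\langle f,Lf\rangle=D(f)$ for scalar $f$. Its eigenvalues are $\sigma_i=1-\nu_i$, where $\nu_1\ge\dots\ge\nu_n$ are those of the normalized adjacency matrix $\bar{\boldsymbol A}_0=(w_{xx'}/\sqrt{w_xw_{x'}})$.

Let $e_1,\dots,e_n$ be corresponding orthonormal eigenfunctions. Let $\Pi_k$ be the projection onto $V_k=\mathrm{span}(e_1,\dots,e_k)$, applied coordinatewise. Whenever we divide by $\sigma_{k+1}$, we assume that $k<n$ and $\sigma_{k+1}>0$. Then
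$$
\|f-\Pi_kf\|^2\le D(f)/\sigma_{k+1},\qquad D(\Pi_kf)\le D(f). \tag{2}
$$

The joint objective of Cui et al. (2023) for an encoder $f:\mathcal X\to\mathbb R^d$ is, up to an additive constant,
$$
\big\|(1-\theta)\bar{\boldsymbol A}_0+\theta\bar{\boldsymbol A}^\star-FF^\top\big\|_F^2 . \tag{3}
$$
Here $F$ has rows $\sqrt{w_x}f(x)$, and the normalized label graph satisfies $0\preceq\bar{\boldsymbol A}^\star\preceq I$. The case $\theta=0$ is unsupervised spectral contrastive learning.

### 3.2 Weak Labels

We use the recoverability assumption of HaoChen et al. (2021).

**Assumption 3.1.** Some $\hat y:\mathcal X\to[r]$ satisfies $\mathrm P(\hat y(x)\ne y(\bar x))\le\delta$, where $x\sim\mathcal A(\cdot\mid\bar x)$.

A weak label is a random score vector $\tilde y\in[0,1]^r$ that is independent of the augmentation given $\bar x$.

**Assumption 3.2.** For some $\beta\in(0,1]$, all $\bar x$ and all $c\ne y(\bar x)$, we have $\mathbb E[\tilde y_{y(\bar x)}-\tilde y_c\mid\bar x]\ge\beta$.

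Symmetric noise of rate $\gamma<\frac{r-1}{r}$ gives $\beta=1-\frac r{r-1}\gamma$. The assumption also covers class-dependent and instance-dependent noise with margin $\beta$. For partial labels, $\tilde y$ is the indicator of a candidate set containing the true class. The assumption then holds if each wrong class appears with conditional probability at most $1-\beta$.

## 4 Mathematical Formulations

### 4.1 Partitions Describing Label-Free Clusters

For a partition $\mathcal P$ of $\mathcal X$, let $E_{\mathcal P}f$ replace $f$ on each cell $S$ by its weighted mean $f_S$. The **distortion** $\kappa(\mathcal P)\in[0,\infty]$ is the least $A$ such that
$$
\|f-E_{\mathcal P}f\|^2\le A\,D(f)\qquad\text{for all } f,
$$
and is infinite if there is no such $A$. Scalar and vector-valued functions give the same value, by summing over coordinates. The **impurity** $\iota(\mathcal P)$ is the least value of $\mathrm P(g(x)\ne y(\bar x))$ over classifiers $g$ that are constant on cells.

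**Lemma 4.1.** If $\mathcal P$ has at most $k$ cells, then $\kappa(\mathcal P)\ge1/\sigma_{k+1}$. Under Assumption 3.1, every partition of finite distortion satisfies $\iota(\mathcal P)\le(1+2\kappa(\mathcal P))\delta$.

### 4.2 Soft Partitions Describing Overlapping Clusters

A **soft partition** is a finite family of masses $m_z>0$ and functions $u_z\ge0$ with $\langle u_z,1\rangle=1$ and $\sum_zm_zu_z\equiv1$. Put $\mathrm{Var}_z(f)=\langle u_z,|f|^2\rangle-|\langle u_z,f\rangle|^2$. Then
$$
\|f\|^2=\sum_zm_z|\langle u_z,f\rangle|^2+\sum_zm_z\mathrm{Var}_z(f). \tag{4}
$$
The soft partition has distortion at most $A$ if the last sum is at most $A\,D(f)$ for all $f$. Its **size** is $\sum_zm_z\|u_z\|^2$.

An ordinary partition corresponds to $m_S=w(S)$ and $u_S=\mathbf 1_S/w(S)$, and its size is its number of cells. A soft partition of small size can have very many members.

## 5 Theoretical Results

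Section 5.1 constructs the hierarchy. Its results hold for any symmetric nonnegative weights with positive degrees and total mass one. Sections 5.2 and 5.3 apply them to weak supervision. All proofs are in Appendix A.

### 5.1 A Universal Cluster Hierarchy

We first allow the clusters to depend on the function, which may take values in any dimension.

**Proposition 5.1.** Let $A_0=C_0\log(2k)/\sigma_{k+1}$.

(a) For every $d$ and every $G:\mathcal X\to\mathbb R^d$, there is a set $M\subset\mathbb R^d$ of at most $2k$ points with
$$\sum_xw_x\,\mathrm{dist}(G(x),M)^2\le A_0D(G).$$

(b) There is a soft partition of size at most $2k$ and distortion at most $A_0$.

Next we turn a soft partition into an ordinary one without losing another logarithm.

**Proposition 5.2.** Let $\varepsilon\in(0,1]$. Suppose some soft partition has size at most $2k$ and distortion at most $A$. Then the cells of any partition $\mathcal Q$ of finite distortion can be merged into a partition $\mathcal P$ with at most $\lceil(1+\varepsilon)k\rceil$ cells and
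$$
\kappa(\mathcal P)\le\frac{34}{\varepsilon}\Big[\kappa(\mathcal Q)+\frac{577}{\varepsilon^2}\Big(A+\frac1{\sigma_{k+1}}\Big)\Big].
$$

Together these give the main result.

**Theorem 5.3 (Universal hierarchy).** For every weighted graph and every $\varepsilon\in(0,1]$, there are partitions $\mathcal P_1,\dots,\mathcal P_{n-1}$, each equal to or finer than the previous one, such that for every $k$ with $\sigma_{k+1}>0$,
$$
|\mathcal P_k|\le\lceil(1+\varepsilon)k\rceil,\qquad \kappa(\mathcal P_k)\le\frac{C}{\varepsilon^4}\cdot\frac{\log(2k)}{\sigma_{k+1}} .
$$

By Lemma 4.1, when $2k<n$ the least distortion attainable with $2k$ cells therefore lies between $1/\sigma_{2k+1}$ and $C\log(2k)/\sigma_{k+1}$. The logarithm disappears if the number of cells is measured by the heat trace.

**Theorem 5.4.** For every $t>0$, there is a partition with at most $8\sum_ie^{-t\sigma_i}$ cells and distortion at most $Ct$.

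From now on, $\mathcal P_k$ denotes the hierarchy of Theorem 5.3 with $\varepsilon=1$.

### 5.2 Representations Learned by Joint Training

The hierarchy depends only on the augmentations. It therefore applies to encoders chosen after the labels are seen.

**Corollary 5.5.** Every encoder $f$, however it was trained, satisfies
$$\|f-E_{\mathcal P_k}f\|^2\le C\log(2k)\,D(f)/\sigma_{k+1}.$$
In particular, for every label graph, every $\theta\in[0,1)$ and every $d\le n$, each minimizer of (3) satisfies
$$
\|f-E_{\mathcal P_k}f\|^2\le\frac{C\log(2k)}{\sigma_{k+1}}\Big(\sigma_d+\frac\theta{1-\theta}\Big)\|f\|^2 .
$$

Labels can move the $2k$ prototypes, and this may matter for accuracy. Any further distinction that they introduce must be paid for in alignment loss. This holds for clean, noisy and adversarial labels alike.

### 5.3 Error Bound under Weak Labels

Draw one augmentation of each weakly labeled example. In each cell of $\mathcal P_k$, add the score vectors of the examples that fall there and predict a class with the largest total. Let $\mathcal E$ be the error of this classifier on a fresh pair $(x,y(\bar x))$.

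**Theorem 5.6.** Let Assumptions 3.1 and 3.2 hold.

(a) With $n_L$ independent weakly labeled examples,
$$
\mathbb E\,\mathcal E\le\frac{C\delta\log(2k)}{\beta\,\sigma_{k+1}}+\frac{18\,k\log(er)}{n_L\beta^2}.
$$

(b) Let $\xi\in(0,1)$. If instead we query $\lceil8\beta^{-2}\log(r/\xi)\rceil$ independent examples from the conditional distribution of each cell, the second term can be replaced by $\xi$.

Under symmetric noise, the factor $1/\beta$ in the first term can be dropped.

Up to the factor $\log(2k)/\beta$, the first term is the $O(\delta/\sigma_{k+1})$ bound for the best linear probe on unsupervised features (HaoChen et al., 2021). The voting rule uses no clean labels and no knowledge of the noise.

### 5.4 Discussions

Theorem 5.3 also has consequences outside contrastive learning. The nested spaces of cellwise constant functions give a Haar-type orthonormal basis on any graph. For every $k$, its first $2k$ elements satisfy the approximation bound in (2) up to $O(\log 2k)$.

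In algebraic multigrid, $\kappa(\mathcal P)$ is the weak approximation constant of plain aggregation, and $1/\sigma_{k+1}$ is the optimum over all coarse spaces of dimension $k$ (Xu & Zikatanov, 2017). Aggregation thus comes within $O(\log 2k)$ of this optimum at twice the dimension.

Several tools in the proof are borrowed. The centers in Proposition 5.1 are chosen as in Mettu & Plaxton (2003). The use of spreading in an embedding follows Lee et al. (2014). Obtaining a random decomposition by minimax duality is in the spirit of Räcke (2008). Proposition 5.2 uses the barrier method of Batson et al. (2012) and the Kadison–Singer theorem of Marcus et al. (2015).

Two steps are specific to our argument. The first is a lifting that bounds the quantization error independently of dimension. The second is the observation that sparsifying three quadratic forms yields one set of centers that works for all maps at once.

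## 6 Examples

### 6.1 The Logarithm Is Necessary

**Proposition 6.1.** For every $b\ge1$ there is $c_b>0$ with the following property. For every $k\ge2$, some augmentation graph has $\sigma_{k+1}\ge c_b$, while every partition $\mathcal P$ with at most $k^b$ cells has $\kappa(\mathcal P)\ge\frac25\log_2k$. For each such $\mathcal P$, some binary task has $\delta\le1/(8\log_2k)$ and $\iota(\mathcal P)\ge1/10$.

### 6.2 Extra Cells Are Necessary

**Proposition 6.2.** Let $s\ge0$ be an integer and let $k$ be a positive multiple of $s+1$. Some augmentation graph has $\sigma_{k+1}=1$, while every partition with at most $k+s$ cells has distortion greater than $k/(2s+2)$.

### 6.3 Least Squares Does Not Replace Voting

Let natural examples $(y,x_1,x_2)$ be uniform on $\{\pm1\}^3$, with label $y$. An augmentation keeps $y$ and flips each other coordinate independently with probability $0.05$. Then $\delta=0$ and $\sigma_7>0$. The space $V_6$ is spanned by $1,x_1,x_2$ and their products with $y$.

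Let the noisy label in $\{\pm1\}$ have mean $y$ when the natural example has $x_1=x_2=1$, and mean $0.1y$ otherwise. Assumption 3.2 holds with $\beta=0.1$. The population least-squares probe on $V_6$ is
$$
y\,\big[0.1+0.9\,(1+0.9x_1+0.9x_2)/4\big],
$$
which equals $-0.08y$ at $x_1=x_2=-1$. It has error $1/4$ even with infinitely many labels. By Theorem 5.6, voting has expected error $O(1/n_L)$.

## 7 Conclusion

Every augmentation graph has one cluster hierarchy that matches the spectral approximation guarantee at all scales, up to a logarithm that cannot be avoided. The hierarchy limits what labels can add to a well-aligned encoder, and it lets a broad class of weak labels be used by counting.

Our results are existence statements about the population graph. We do not give an efficient procedure for learning the hierarchy from samples. That problem remains open, as does the optimal dependence on $\varepsilon$.

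# Appendix

## A Proofs

Throughout, $\sigma=\sigma_{k+1}$. Quadratic forms are extended to vector-valued maps by summing over coordinates.

### A.1 Proof of Lemma 4.1

If $\mathcal P$ has at most $k$ cells, some nonzero $f\in V_{k+1}$ has $E_{\mathcal P}f=0$. Since $D(f)\le\sigma\|f\|^2$, the first claim follows.

For the second claim, let $f$ be the one-hot encoding of $\hat y$. Then $D(f)=\mathrm P(\hat y(x)\ne\hat y(x^+))\le2\delta$. If $\hat y$ has class proportions $p_c$ in a cell, the variance of $f$ there is $1-\sum_cp_c^2\ge1-\max_cp_c$. So the cellwise majority of $\hat y$ differs from $\hat y$ with probability at most $2\delta\kappa(\mathcal P)$. Adding the error $\delta$ of $\hat y$ gives the bound. ∎

### A.2 Proof of Proposition 5.1

We use two standard facts. For a vector-valued map $T$, put $\|T\|_{\rm op}=\sup_{|a|=1}\|a\cdot T\|$. Its square is the norm of the operator $g\mapsto\sum_{x'}w_{x'}\big(T(\cdot)\cdot T(x')\big)g(x')$.

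**Lemma A.1.** $\|T\|^2\le k\|T\|_{\rm op}^2+D(T)/\sigma$.

*Proof.* We have $\|\Pi_kT\|^2=\sum_{i\le k}|\langle e_i,T\rangle|^2\le k\|T\|_{\rm op}^2$. Add the first inequality in (2). ∎

**Lemma A.2.** Let $q_1,\dots,q_m$ be quadratic forms on a space $V$ of scalar functions on $\mathcal X$. Suppose $\min_iq_i(G)\le0$ for every vector-valued $G$ with coordinates in $V$. Then some convex combination of the $q_i$ is nonpositive on $V$.

*Proof.* Identify forms with self-adjoint operators. Every $Q\succeq0$ on $V$ can be written as $\sum_jg_j\otimes g_j$, and then $\mathrm{tr}(Qq_i)=q_i(G)$ for $G=(g_j)_j$. By the minimax theorem,
$$
\min_\pi\ \max_{Q\succeq0,\ \mathrm{tr}\,Q=1}\ \sum_i\pi_i\mathrm{tr}(Qq_i)=\max_{Q\succeq0,\ \mathrm{tr}\,Q=1}\ \min_i\mathrm{tr}(Qq_i)\le0,
$$
where $\pi$ ranges over probability vectors. ∎

*Proof of (a).* If $D(G)=0$, then $G$ is constant on each connected component. There are at most $k$ components because $\sigma>0$, so we are done. Otherwise put $\Delta=D(G)/(k\sigma)$.

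**Step 1: centers.** For $c\in G(\mathcal X)$, let $\rho(c)>0$ be the unique number for which
$$
\psi_c(x)=\big(\rho(c)-|G(x)-c|\big)_+
$$
satisfies $\|\psi_c\|^2=\Delta$. Go through $G(\mathcal X)$ in order of increasing $\rho$. Add $c$ to $M$ if $|c-c'|>\rho(c)+\rho(c')$ for every $c'$ already in $M$. Let $h(x)=\mathrm{dist}(G(x),M)$. By construction,
$$
h(x)\le2\rho(G(x)). \tag{5}
$$

The functions $\psi_c$, $c\in M$, have disjoint supports. Hence $\Psi=(\psi_c)_{c\in M}$ satisfies $\|\Psi\|_{\rm op}^2=\Delta$.

We also have $|\Psi(x)-\Psi(x')|\le|G(x)-G(x')|$. This is immediate if at most one coordinate changes. Otherwise $\psi_c(x)>0$ and $\psi_{c'}(x')>0$ for some $c\ne c'$, and
$$
\psi_c(x)+\psi_{c'}(x')\le|c-c'|-|G(x)-c|-|G(x')-c'|\le|G(x)-G(x')| .
$$
Lemma A.1 now gives $|M|\Delta\le k\Delta+D(G)/\sigma=2k\Delta$. So $|M|\le2k$.

**Step 2: the error is spread out.** For $h(x)>0$, let $B(x)=\{x':|G(x')-G(x)|\le h(x)/4\}$. By (5), $\psi_{G(x)}\ge h(x)/4$ on $B(x)$, so $w(B(x))h(x)^2\le16\Delta$. Since $h\le\frac54h(x)$ on $B(x)$,
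$$
\sum_{x'\in B(x)}w_{x'}h(x')^2\le25\Delta. \tag{6}
$$

**Step 3: lifting.** Put $\ell=64\log(2k)$. The Gaussian kernel is positive semidefinite. So for each $j\in\mathbb Z$ there are unit vectors $\Phi_j(x)$ with
$$
\Phi_j(x)\cdot\Phi_j(x')=\exp\big(-\ell\,4^{-j}|G(x)-G(x')|^2\big).
$$
For $t>0$, let $\chi_j(t)=\cos\big(\frac\pi2(\log_2t-j)\big)$ if $2^{j-1}<t<2^{j+1}$, and let $\chi_j(t)=0$ otherwise. Then $\sum_j\chi_j(t)^2=1$.

Put $a_j(t)=t\chi_j(t)$ and $a_j(0)=0$. The curve $t\mapsto(a_j(t))_j$ is continuous and has norm $t$. Its speed between consecutive powers of two is $\sqrt{1+(\pi/(2\log2))^2}<3$, so it is $3$-Lipschitz. Define
$$
T(x)=\bigoplus_ja_j(h(x))\,\Phi_j(x).
$$
Only finitely many $j$ contribute, and $|T(x)|=h(x)$.

We have $|\Phi_j(x)-\Phi_j(x')|^2\le2\ell\,4^{-j}|G(x)-G(x')|^2$ and $a_j(t)^2\le4^{j+1}\chi_j(t)^2$. Also $|h(x)-h(x')|\le|G(x)-G(x')|$. Changing first the vectors $\Phi_j$ and then their coefficients gives
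$$
|T(x)-T(x')|\le(\sqrt{8\ell}+3)\,|G(x)-G(x')|. \tag{7}
$$

For all pairs, $0\le T(x)\cdot T(x')\le h(x)h(x')$. Suppose $h(x)>0$ and $x'\notin B(x)$. For every $j$ with $a_j(h(x))\ne0$, we have $|G(x)-G(x')|>h(x)/4>2^j/8$. By Cauchy–Schwarz,
$$
T(x)\cdot T(x')\le e^{-\ell/64}h(x)h(x')=\frac{h(x)h(x')}{2k}.
$$
Together with (6), this yields
$$
\sum_{x'}w_{x'}\big(T(x)\cdot T(x')\big)h(x')\le h(x)\Big(25\Delta+\frac{\|h\|^2}{2k}\Big).
$$
The map $T$ vanishes outside $\{h>0\}$. The Schur test on this set, with test function $h$, gives $\|T\|_{\rm op}^2\le25\Delta+\|h\|^2/(2k)$. By Lemma A.1 and (7),
$$
\|h\|^2=\|T\|^2\le25k\Delta+\tfrac12\|h\|^2+(\sqrt{8\ell}+3)^2D(G)/\sigma .
$$
Therefore $\|h\|^2\le(86+32\ell)D(G)/\sigma$. This proves (a) with $C_0=2200$.

*Proof of (b).* Assign each $x$ to a nearest center. By (a), for every $G$ some partition with at most $2k$ cells satisfies $\|G-E_{\mathcal P}G\|^2-A_0D(G)\le0$. Lemma A.2 gives a distribution $\pi$ on such partitions with
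$$\sum_{\mathcal P}\pi(\mathcal P)\|f-E_{\mathcal P}f\|^2\le A_0D(f)\qquad\text{for all }f.$$
For $z=(\mathcal P,S)$ with $\pi(\mathcal P)>0$ and $S\in\mathcal P$, take $m_z=\pi(\mathcal P)w(S)$ and $u_z=\mathbf 1_S/w(S)$. This soft partition has distortion at most $A_0$ and size $\sum_{\mathcal P}\pi(\mathcal P)|\mathcal P|\le2k$. ∎

### A.3 Proof of Proposition 5.2

The next lemma combines three known variants of the barrier method: two families of matrices (Boutsidis et al., 2014), summands of higher rank (de Carli Silva et al., 2016), and a trace bound in place of the dimension (Cohen et al., 2016). We prove the combination that we need.

**Lemma A.3.** Let $1\le d\le k<N$ and $\eta=\sqrt{k/N}$. Let finitely many vectors $v_z\in\mathbb R^d$ satisfy $\sum_zv_zv_z^\top=I$. Let $U_z\succeq0$ be matrices of any common size whose sum $B$ satisfies $0\ne B\preceq I$ and $\mathrm{tr}\,B\le3k$. Then there are $t_z\ge0$, at most $N$ of them nonzero, with
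$$
\sum_zt_zv_zv_z^\top\succeq I,\qquad\sum_zt_zU_z\preceq\frac8{(1-\eta)^2}\,I .
$$

*Proof.* Let $b=2/(1-\eta)$. We maintain $R=\sum t_zv_zv_z^\top\succ lI$ and $W=\sum t_zU_z\prec uI$, together with
$$
\phi:=\mathrm{tr}(R-lI)^{-1}\le\eta,\qquad\phi':=\mathrm{tr}\big(B(uI-W)^{-1}\big)\le1/b .
$$
These conditions hold initially with all weights zero, $l=-k/\eta$ and $u=3kb$. In each step we increase $l$ by $1$, increase $u$ by $b$, and increase one weight by some $t>0$.

*Lower barrier.* The eigenvalues $\alpha_i$ of $R-lI$ exceed $1$ because $\phi<1$. Put
$$Z=(R-(l+1)I)^{-1},\qquad g=\mathrm{tr}\,Z-\phi=\sum_i\frac1{\alpha_i(\alpha_i-1)}.$$
By the Sherman–Morrison formula, the step does not increase $\phi$ provided that
$$
1/t\le\mathrm{Lo}(z):=v_z^\top Z^2v_z/g-v_z^\top Zv_z .
$$
Cauchy–Schwarz and $\phi\le1$ give
$$g^2\le\sum_i\frac1{\alpha_i(\alpha_i-1)^2}=\mathrm{tr}\,Z^2-g.$$
Hence $\sum_z\mathrm{Lo}(z)\ge1+g-\mathrm{tr}\,Z=1-\phi\ge1-\eta$.

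*Upper barrier.* Put $Y=((u+b)I-W)^{-1}$ and $g'=\phi'-\mathrm{tr}(BY)$. The resolvent identity gives $g'\ge b\,\mathrm{tr}(BY^2)>0$.

For $X\succeq0$ with $\mathrm{tr}\,X<1$, we have $(I-X)^{-1}\preceq I+X/(1-\mathrm{tr}\,X)$. Apply this to $X=tY^{1/2}U_zY^{1/2}$. If $t\,\mathrm{tr}(YU_z)<1$, then $Y^{-1}-tU_z\succ0$ and
$$
(Y^{-1}-tU_z)^{-1}\preceq Y+\frac{t\,YU_zY}{1-t\,\mathrm{tr}(YU_z)} .
$$
So the step does not increase $\phi'$ provided that
$$
1/t\ge\mathrm{Up}(z):=\mathrm{tr}(YU_z)+\mathrm{tr}(BYU_zY)/g' .
$$
This condition implies $t\,\mathrm{tr}(YU_z)<1$, since $B\succeq U_z$ makes the last term positive unless $U_z=0$. As $B\preceq I$, we have $\mathrm{tr}(BYBY)\le\mathrm{tr}(BY^2)$. Hence $\sum_z\mathrm{Up}(z)\le2/b=1-\eta$.

*Conclusion.* Since $\mathrm{Up}\ge0$, some $z$ has $\mathrm{Lo}(z)>0$ and $\mathrm{Lo}(z)\ge\mathrm{Up}(z)$. Take $t=1/\mathrm{Lo}(z)$. After $N$ steps, $l=N(1-\eta)$ and $u=(3k+N)b\le8N/(1-\eta)$. Divide all weights by $l$. ∎

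We also use the following theorem.

**Theorem A.4** (Marcus et al., 2015, Theorem 1.4). Let $v_1,\dots,v_m$ be independent, finitely supported random vectors in $\mathbb C^d$ with $\sum_i\mathbb E\,v_iv_i^*=I$ and $\mathbb E|v_i|^2\le\omega$ for all $i$. Then, with positive probability, $\sum_iv_iv_i^*\preceq(1+\sqrt\omega)^2I$.

The conclusion also holds when $\sum_i\mathbb E\,v_iv_i^*\preceq I$, because short deterministic vectors can be added to reach equality.

*Proof of Proposition 5.2.* Let $s=\lceil\varepsilon k/2\rceil\le k$ and $N=k+s$. Then $1-\sqrt{k/N}\ge s/(2N)\ge\varepsilon/6$. Put $K=288/\varepsilon^2$.

**Step 1: selecting $N$ members.** We claim that there are a set $J$ of at most $N$ indices and weights $c_z>0$ with
$$
\sum_{z\in J}c_z\langle u_z,f\rangle^2\ge\sum_zm_z\langle u_z,f\rangle^2\qquad(f\in V_k), \tag{8}
$$
$$
\sum_{z\in J}c_z\langle u_z,f\rangle^2\le K\|f\|^2\qquad(\text{all scalar }f), \tag{9}
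$$
$$
\sum_{z\in J}c_z\mathrm{Var}_z(f)\le KA\,D(f)\qquad(f\in V_k). \tag{10}
$$

To *normalize* a family of positive semidefinite forms on $V_k$, take the quotient by the null space of their sum and use that sum as the inner product. The forms then add up to the identity in dimension at most $k$.

Normalize the forms $m_z\langle u_z,f\rangle^2$ on $V_k$ to obtain matrices $v_zv_z^\top$. Their dimension is positive because $1\in V_k$. Let $U_z$ be block diagonal with two blocks:

- The first is the form $m_z\langle u_z,f\rangle^2$ on all scalar functions, with the inner product $\langle\cdot,\cdot\rangle$. By (4), these blocks add up to at most $I$. Their total trace is the size, which is at most $2k$.
- The second is the normalized form $m_z\mathrm{Var}_z$ on $V_k$. These blocks add up to the identity, with trace at most $k$.

Lemma A.3, with $c_z=t_zm_z$, gives (8)–(10).

**Step 2: the selected members serve every map.** Let $G$ have coordinates in $V_k$, and put
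$$
h(x)=\min_{z\in J}|G(x)-\langle u_z,G\rangle| .
$$
Then $D(h)\le D(G)$. For $z\in J$, Jensen's inequality gives $\langle u_z,h\rangle^2\le\mathrm{Var}_z(G)$. So (10) yields
$$\sum_{z\in J}c_z\langle u_z,h\rangle^2\le KA\,D(G).$$

Write $h=h_0+h_1$ with $h_0=\Pi_kh$. By (2), $D(h_0)\le D(G)$ and $\|h_1\|^2\le D(G)/\sigma$. Using (4) and (8), and then $h_0=h-h_1$ and (9), we get
$$
\|h_0\|^2\le\sum_{z\in J}c_z\langle u_z,h_0\rangle^2+A\,D(h_0)\le2KA\,D(G)+2K\|h_1\|^2+A\,D(G).
$$
Hence $\|h\|^2\le A_1D(G)$, where $A_1=577\varepsilon^{-2}(A+1/\sigma)$.

For each map $\zeta:\mathcal X\to J$, consider the form
$$\sum_xw_x\big(f(x)-\langle u_{\zeta(x)},f\rangle\big)^2-A_1D(f)$$
on $V_k$. We have just verified the hypothesis of Lemma A.2 for these forms. The marginals $p(z\mid x)$ of the resulting distribution on $\zeta$ satisfy
$$
\sum_xw_x\sum_{z\in J}p(z\mid x)\big(f(x)-\langle u_z,f\rangle\big)^2\le A_1D(f)\qquad(f\in V_k). \tag{11}
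$$

**Step 3: rounding.** For $S\in\mathcal Q$, draw $z_S\in J$ independently, with probabilities $\sum_{x\in S}w_xp(z\mid x)/w(S)$. Consider the random rank-one forms
$$q_S(f)=w(S)\big(f_S-\langle u_{z_S},f\rangle\big)^2$$
on $V_k$. Split $f_S-\langle u_z,f\rangle$ into $f_S-f(x)$ and $f(x)-\langle u_z,f\rangle$. By (11),
$$
q(f):=\sum_{S\in\mathcal Q}\mathbb E\,q_S(f)\le2\big(\kappa(\mathcal Q)+A_1\big)D(f).
$$

Almost surely, every $q_S$ vanishes on the null space of $q$. After normalizing by $q$, we may write $q_S=v_Sv_S^\top$, where $\sum_S\mathbb E\,v_Sv_S^\top=I$ in dimension at most $k$.

Call $S$ *heavy* if $\mathbb E|v_S|^2>k/s$, and *light* otherwise. There are at most $s-1$ heavy cells. By Theorem A.4, some outcome satisfies
$$
\sum_{S\text{ light}}q_S(f)\le\big(1+\sqrt{k/s}\big)^2q(f)\le\frac8\varepsilon\,q(f)\qquad(f\in V_k).
$$
If $q=0$, all cells are light and this holds almost surely.

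Form $\mathcal P$ by keeping each heavy cell and merging light cells that have the same $z_S$. It has at most $k+2s-1\le\lceil(1+\varepsilon)k\rceil$ cells. The function $E_{\mathcal P}f$ is the best approximation to $E_{\mathcal Q}f$ that is constant on cells of $\mathcal P$. So for $f\in V_k$,
$$
\|f-E_{\mathcal P}f\|^2\le\|f-E_{\mathcal Q}f\|^2+\sum_{S\text{ light}}q_S(f)\le\Big[\kappa(\mathcal Q)+\frac{16}\varepsilon\big(\kappa(\mathcal Q)+A_1\big)\Big]D(f).
$$

For general $f$, apply this bound to $\Pi_kf$ and apply (2) to $f-\Pi_kf$. Since $I-E_{\mathcal P}$ is a contraction and $1/\sigma\le A_1$,
$$
\kappa(\mathcal P)\le2\kappa(\mathcal Q)+\frac{32}\varepsilon\big(\kappa(\mathcal Q)+A_1\big)+\frac2\sigma\le\frac{34}\varepsilon\big(\kappa(\mathcal Q)+A_1\big).\qquad∎
$$

### A.4 Proof of Theorem 5.3

Put $a_k=\log(2k)/\sigma_{k+1}$ and $\Gamma=34/\varepsilon$. By Propositions 5.1(b) and 5.2, any $\mathcal Q$ of finite distortion has a coarsening $\mathcal P$ with at most $\lceil(1+\varepsilon)k\rceil$ cells and
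$$
\kappa(\mathcal P)\le\Gamma\big(\kappa(\mathcal Q)+C_1\varepsilon^{-2}a_k\big). \tag{12}
$$
Applying (12) at every $k$ would compound the factor $\Gamma$, so we apply it only at well-separated scales.

Let $k_1$ be the least $k$ with $\sigma_{k+1}>0$. If there is none, there is nothing to prove. Let $k_{j+1}$ be the least $k$ with $k_j<k<n$ and $a_k\le a_{k_j}/(2\Gamma)$. Stop at $k_m$ when no such $k$ exists.

Let $\mathcal Q_{m+1}$ consist of singletons, so that $\kappa(\mathcal Q_{m+1})=0$. For $j=m,\dots,1$, obtain $\mathcal Q_j$ from $\mathcal Q_{j+1}$ by (12) with $k=k_j$. Downward induction gives
$$
\kappa(\mathcal Q_j)\le2\Gamma C_1\varepsilon^{-2}a_{k_j},
$$
because the bound for $j+1$ implies $\kappa(\mathcal Q_{j+1})\le C_1\varepsilon^{-2}a_{k_j}$.

Put $k_{m+1}=n$. Set $\mathcal P_k=\mathcal Q_j$ for $k_j\le k<k_{j+1}$, and $\mathcal P_k=\{\mathcal X\}$ for $k<k_1$. These partitions are nested and have the required numbers of cells. For $k_j\le k<k_{j+1}$, we have $a_{k_j}\le2\Gamma a_k$. Therefore
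$$\kappa(\mathcal P_k)\le4\Gamma^2C_1\varepsilon^{-2}a_k\le C\varepsilon^{-4}a_k.\qquad∎$$

### A.5 Proof of Theorem 5.4

Let $\tau=\sum_ie^{-t\sigma_i}\ge1$ and $k=\lceil3\tau\rceil\le4\tau$. If $k\ge n$, use singletons. Otherwise $(k+1)e^{-t\sigma_{k+1}}\le\tau$, which gives $\sigma_{k+1}>1/t$.

The operator $H=e^{-tL/2}$ is self-adjoint, preserves nonnegativity and fixes constants. For $z\in\mathcal X$, set $m_z=w_z$ and define $u_z$ by $\langle u_z,f\rangle=(Hf)(z)$. This is a soft partition of size $\mathrm{tr}\,H^2=\tau$. By (4),
$$
\sum_zm_z\mathrm{Var}_z(f)=\|f\|^2-\|Hf\|^2\le t\,D(f).
$$
Apply Proposition 5.2 with $\varepsilon=1$ and with $\mathcal Q$ the partition into singletons. ∎

### A.6 Proof of Corollary 5.5

The first statement is Theorem 5.3. For the second, the matrix $(1-\theta)\bar{\boldsymbol A}_0+\theta\bar{\boldsymbol A}^\star$ is positive semidefinite. By the Eckart–Young theorem, a minimizer has $FF^\top=\sum_{i\le d}\lambda_iv_iv_i^\top$ for some leading orthonormal eigenpairs $(\lambda_i,v_i)$ of this matrix.

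Since $0\preceq\bar{\boldsymbol A}^\star\preceq I$, for $i\le d$ we have
$$
(1-\theta)\nu_d\le\lambda_i\le(1-\theta)\,v_i^\top\bar{\boldsymbol A}_0v_i+\theta .
$$
Therefore
$$
D(f)=\sum_{i\le d}\lambda_i\big(1-v_i^\top\bar{\boldsymbol A}_0v_i\big)\le\Big(\sigma_d+\frac\theta{1-\theta}\Big)\sum_{i\le d}\lambda_i .
$$
The last sum equals $\|f\|^2$. ∎

### A.7 Proof of Theorem 5.6

For a cell $S$, let $c_S$ be a most likely value of $y(\bar x)$ given $x\in S$. Put $\iota_S=\mathrm P(y(\bar x)\ne c_S\mid x\in S)$. By Lemma 4.1, Theorem 5.3 and $\sigma\le1$,
$$
\iota:=\sum_Sw(S)\iota_S\le C\delta\log(2k)/\sigma .
$$

Call $S$ *good* if $\iota_S\le\beta/4$. Any other cell contributes at most $w(S)\le4w(S)\iota_S/\beta$ to the error. A good cell whose vote is $c_S$ contributes $w(S)\iota_S$. Hence
$$
\mathbb E\,\mathcal E\le4\iota/\beta+\sum_{S\text{ good}}w(S)\,\mathrm P(\text{the vote in }S\text{ is not }c_S). \tag{13}
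$$

In a good cell, for every $c\ne c_S$,
$$
\mathbb E[\tilde y_{c_S}-\tilde y_c\mid x\in S]\ge\beta(1-\iota_S)-\iota_S\ge\beta/2 .
$$
Given $N_S$ examples in the cell, Hoeffding's inequality bounds the probability in (13) by $re^{-N_S\beta^2/8}$. This proves (b).

For (a), $N_S$ is binomial with parameters $n_L$ and $w(S)$. Since $1-e^{-\beta^2/8}\ge\beta^2/9$, the probability in (13) is at most $\min\{1,re^{-a\,w(S)}\}$, where $a=n_L\beta^2/9$. For all $t\ge0$,
$$t\min\{1,re^{-at}\}\le\log(er)/a.$$
Summing over at most $2k$ cells gives (a).

Under symmetric noise, $\mathbb E[\tilde y_{c_S}-\tilde y_c\mid x\in S]\ge\beta(1-2\iota_S)$. We may then call $S$ good when $\iota_S\le1/4$, which replaces $4\iota/\beta$ by $4\iota$. ∎

### A.8 Proof of Proposition 6.1

Let $d=\lceil2b\log_2k\rceil\le3b\log_2k$. Natural examples are uniform on $\{\pm1\}^d$. An augmentation flips each coordinate independently with probability $p$, where $1-2p=e^{-1/(2d)}$. The parity of $j$ coordinates is an eigenfunction of $L$ with eigenvalue $1-e^{-j/d}$.

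Let $H_2$ be the binary entropy, and choose $\alpha\in(0,1/2)$ with $H_2(\alpha)=1/(3b)$. At most $2^{H_2(\alpha)d}\le k$ parities have $j\le\alpha d$. So $\sigma_{k+1}\ge c_b:=1-e^{-\alpha}$.

Let $\mathcal P$ have at most $k^b\le2^{d/2}$ cells. Then
$$\sum_iH(x_i\mid\text{cell})\ge H(x\mid\text{cell})\ge d/2,$$
so some coordinate $i$ has conditional entropy at least $1/2$. Since $H_2(1/10)<1/2$, Fano's inequality shows that every cellwise constant predictor of $x_i$ has error at least $1/10$.

A sign that is positive with probability $q$ has variance $4q(1-q)\ge2\min\{q,1-q\}$. Thus $\|x_i-E_{\mathcal P}x_i\|^2\ge1/5$. As $D(x_i)\le1/d$, we get $\kappa(\mathcal P)\ge d/5\ge\frac25\log_2k$.

For the task $y(\bar x)=\bar x_i$, take $\hat y(x)=x_i$. Then $\delta=p\le1/(4d)\le1/(8\log_2k)$. The flip is independent of $x$, so every cellwise constant predictor of $\bar x_i$ also has error at least $1/10$. ∎

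### A.9 Proof of Proposition 6.2

Let $m=k/(s+1)$. Take $k$ equally likely natural examples, divided into $s+1$ groups of $m$. Each example has a private vertex, and each group has a shared vertex. An augmentation returns the shared vertex with probability $1/(m+1)$ and the private vertex otherwise.

There are $n=k+s+1$ vertices, each of weight $1/n$. The adjacency matrix is positive semidefinite and has rank at most $k$, so $\sigma_{k+1}=1$.

A partition with at most $k+s$ cells has a cell with at least two vertices. Suppose this cell contains a private vertex, and let $f$ be the indicator of that vertex. Then
$$\|f-E_{\mathcal P}f\|^2\ge\frac1{2n},\qquad D(f)=\frac1{n(m+1)}.$$
Hence $\kappa(\mathcal P)\ge(m+1)/2>k/(2s+2)$.

Otherwise the cell contains the shared vertices of two groups. The indicator of all vertices of one of these groups has zero alignment loss and is not constant on the cell. So $\kappa(\mathcal P)=\infty$. ∎
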